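# The Price of Frozen Weights in Variance-Reduced Off-Policy Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy actor-critic methods multiply the score of the policy by a weight built from an emphatic trace, an importance ratio and a TD error. The variance-reduced methods VOMPS and ACE-STORM (Lyu et al., 2020) evaluate the score at two parameters but the weight at only one. We determine how fast any method with such *frozen weights* can be. We consider the excursion objective with independent transitions used once each, an exact critic, bounded weights, and black-box access to a smooth policy. In this setting, the dimension-free minimax value of $\mathbb E\|\nabla J\|^2$ after $T$ samples is $T^{-3/5}$, up to logarithmic factors. The lower bound covers all randomized algorithms and uses two-action MDPs on which the gradient estimator is bounded and Lipschitz. It rules out, in this setting, the $T^{-2/3}$ rate stated for ACE-STORM. A new algorithm attains $T^{-3/5}$ without assuming a Lipschitz Hessian.

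## 1 Introduction

*Off-policy policy search* improves a target policy using data from a fixed behavior policy. Emphatic weighting (Sutton et al., 2016) yields unbiased policy gradients in this setting (Imani et al., 2018; Zhang et al., 2019). The basic estimator is the product of a score and a scalar weight. The score is easy to evaluate at a new parameter. The weight is harder, because a new policy needs its own trace and its own critic.

*Stochastic variance reduction* evaluates the same sample at two parameters. This lowers the cost of reaching $\|\nabla J\|^2\le\epsilon$ from $O(\epsilon^{-2})$ to $O(\epsilon^{-3/2})$ samples (Fang et al., 2018), which is optimal for general mean-square smooth oracles (Arjevani et al., 2023). Lyu et al. (2020) combined the STORM recursion (Cutkosky and Orabona, 2019) with emphatic weighting and stated the same rate. Their second evaluation, however, changes only the score and keeps the weight.

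In this paper, we find the best rate available to any algorithm that freezes the weight in this way. We grant it independent transitions, an exact critic and a stationary trace. It sees the state and the policy class only through policy evaluations, and it cannot evaluate an old transition again. There are two contributions. **(1)** Every such algorithm needs $\tilde\Omega(\epsilon^{-5/3})$ samples in high dimension, even with unlimited memory and under both regularity assumptions of Lyu et al. No choice of stepsizes, momentum or batches restores $\epsilon^{-3/2}$. **(2)** For smooth policies with bounded ratios and traces, $O(\epsilon^{-5/3})$ samples suffice in every dimension. The exponent is therefore exactly $5/3$, strictly between those of plain stochastic gradient ascent and full variance reduction.

Sec. 2 defines the model. Sec. 3 gives the algorithm and the theorems, and Sec. 4 constructs the hard instance. Sec. 5 discusses related work and Sec. 6 concludes. The proofs are in the Appendix.

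## 2 Preliminaries

### 2.1 Stochastic Recursive Momentum

Given independent unbiased gradient estimators $Z_t(\cdot)$, STORM tracks the gradient by
$$g_t=Z_t(\theta_t)+(1-\alpha_t)\big(g_{t-1}-Z_t(\theta_{t-1})\big).\tag{1}$$
Its analysis needs $Z_t(\theta_t)-Z_t(\theta_{t-1})$ to be small and to be unbiased for the change in the gradient. All sample complexities in this paper refer to the target $\|\nabla J\|^2\le\epsilon$.

### 2.2 Off-Policy Policy Search with Frozen Weights

Consider an MDP with a general state space and rewards in $[-1,1]$. The discount $\gamma_{t+1}=\gamma(s_t,a_t,s_{t+1})$ lies in $[0,\gamma]$ for some $\gamma<1$. As in the experiments of Lyu et al., it may vanish at the end of an episode. The behavior policy $\mu$ is run in stationarity, with state distribution $d_\mu$. The target policy $\pi_\theta$, $\theta\in\mathbb R^D$, has value function $V_\theta$. The *excursion objective* is
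$$J(\theta)=\mathbb E_{s\sim d_\mu}V_\theta(s).$$
This is the objective of ACE-STORM, which is VOMPS with $\hat\gamma=0$. The ratio, the stationary follow-on trace and the TD error are
$$\rho_t(\theta)=\frac{\pi_\theta(a_t|s_t)}{\mu(a_t|s_t)},\qquad M_t(\theta)=\sum_{l\ge0}\prod_{i=1}^{l}\gamma_{t-i+1}\rho_{t-i}(\theta),\qquad \delta_t(\theta)=r_t+\gamma_{t+1}V_\theta(s_{t+1})-V_\theta(s_t).$$
The estimator $Z(\theta)=M_0(\theta)\rho_0(\theta)\delta_0(\theta)\nabla\log\pi_\theta(a_0|s_0)$ is unbiased for $\nabla J(\theta)$.

**Definition 1.** A *frozen-weight algorithm* runs for $T$ rounds. In each round it chooses at most $K$ *evaluation points* in $\mathbb R^D$ and names one of them, $x$, as the *weight point*. An independent copy of the stationary behavior chain is then drawn. The algorithm receives

- $a_0$, $r_0$, $\mu(a_0|s_0)$, $M_0(x)$ and $\delta_0(x)$;
- $\pi_\theta(a_0|s_0)$ and $\nabla\pi_\theta(a_0|s_0)$ at every evaluation point $\theta$.

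It has no other access to the instance. It may randomize, keep all answers, and output any $\hat\theta\in\mathbb R^D$.

ACE-STORM uses $M_0(\theta_t)\rho_0(\theta_t)\delta_0(\theta_t)\nabla\log\pi_{\theta_{t-1}}(a_0|s_0)$ in place of $Z_t(\theta_{t-1})$ in Eq. (1). Given independent samples, an exact critic and the full stationary trace, it is a frozen-weight algorithm with $K=2$. So is the variant that also recomputes $\rho_0$.

## 3 Algorithm Design and Analysis

### 3.1 FROST Algorithm Design

The **FRO**zen-weight **S**ubspace **T**ransport (FROST) algorithm estimates the change in the gradient along a step $\theta\to\theta+\eta v$, where $\|v\|=1$. For a sampled pair $(s_0,a_0)$, write
$$\psi=\nabla\log\pi_\theta,\qquad f_x=\frac{\pi_x}{\pi_\theta}-1,\qquad w(x)=M_0(x)\rho_0(\theta)\delta_0(x).$$
Each estimator below uses one fresh sample.

*First*, the change in the policy factor at the sampled pair is estimated by
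$$S=w(\theta)\,(\nabla f_{\theta+\eta v}-\psi).$$

*Second*, the change in the trace and the critic is estimated by moving the weight point. For a radius $h$ and a uniform sign $\varsigma$, let
$$X=\frac{\varsigma}{h}\,w(\theta+\varsigma hv)\,\psi .$$
This has bias of order $h$. The leading part of the bias is caused by the finite-difference error of the policy itself, which the algorithm can evaluate:
$$e=\frac1h\Big(\frac{f_{\theta+hv}-f_{\theta-hv}}{2h}-\psi^\top v\Big).$$
The bias turns out to be $h\nabla q(\theta)+O(h^2)$, where $q(x)=\mathbb E[w(x)e]$. Noisy values of the scalar function $q$ are available, but isotropic smoothing would make the cost of its gradient depend on $D$.

*Third*, we build nested subspaces in which to smooth. Let $c_0$ be the constant of Lemma 6, and put
$$\ell=\lceil\log_4(1/h)\rceil,\qquad \varrho_l=c_04^{-l},\qquad k_l=\lceil h^{-2}8^{-l}\rceil\qquad(0\le l\le\ell).$$
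Let $E_0$ be the span of $\psi$ over $k_0$ fresh samples. Write $\Pi_l$ for the orthogonal projection onto $E_l$, and $\mathbb B_l$ for the ball of radius $\varrho_l$ about $\theta$ in $\theta+E_l$. For $l<\ell$, draw $k_{l+1}$ independent uniform points $x\in\mathbb B_l$, each with a fresh sample. Let $E_{l+1}$ be the span of the resulting vectors $\Pi_l\psi$ and $\Pi_l\nabla f_x$. Put $E_{\ell+1}=\{0\}$.

*Fourth*, draw $l\in\{0,\dots,\ell\}$ with probability $\beta_l\propto2^{-l}$, draw $u$ uniformly from the unit sphere of $E_l$, and set
$$Y=\frac{\dim E_l}{\beta_l\varrho_l}\;w(\theta+\varrho_lu)\;e\;(I-\Pi_{l+1})u .$$
If $E_l=\{0\}$, set $Y=0$.

> **Algorithm 1 (FROST).** Input: $\theta_0$ and $h\le c_0$ with $1/h$ an integer.
>
> 1. Set $\eta=h^3$, $\alpha=h^2$, $B=h^{-4}$ and $N=\eta^{-2}$.
> 2. Let $g_0$ be the average of $N$ copies of $Z(\theta_0)$.
> 3. For $t=0,\dots,N-1$:
>    - Set $v=g_t/\|g_t\|$, or any unit vector if $g_t=0$. Set $\theta_{t+1}=\theta_t+\eta v$.
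>    - Build the subspaces at $\theta=\theta_t$.
>    - Average $B$ fresh copies of each of $Z(\theta_t),S,X,Y$ to get $\bar Z,\bar S,\bar X,\bar Y$.
>    - Set $g_{t+1}=(1-\alpha)g_t+\alpha\bar Z+\bar S+\eta(\bar X-h\bar Y)$.
> 4. Take two independent uniform indices $t<N$, drawn in advance. Output the corresponding $\theta_t$ with the smaller $\|g_t\|$.

### 3.2 Theoretical Analysis

The first two assumptions are those of Lyu et al. The third bounds the emphatic weights. Each is required for all $\theta\in\mathbb R^D$.

**Assumption 1 (Smooth policy).** For all $s,a$, we have $\pi_\theta(a|s)>0$, $\|\nabla\log\pi_\theta(a|s)\|\le W$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le U$.

**Assumption 2 (Bounded, Lipschitz estimator).** Almost surely, $Z(\cdot)$ is $L$-Lipschitz and $\|Z(\theta)\|\le G$. In particular, its variance is at most $G^2$.

**Assumption 3 (Bounded weights).** Almost surely, $\rho_0(\theta)\le R$ and $\mathbb E[M_0(\theta)^2\mid s_0]\le R^2$.

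Our main result is the lower bound.

**Theorem 1.** *There are absolute constants $c,T_0>0$ with the following property. Let $\gamma\in(0,1)$ and $T\ge T_0$, and consider any frozen-weight algorithm with $T$ rounds and $K\le T$. There is an instance with two actions, a uniform behavior policy and $D=O(T^{2/5}\log T)$, satisfying Assumptions 1–3 with $W=U=L=G=R=3$, on which*
$$\mathbb P\left(\|\nabla J(\hat\theta)\|^2\ge\frac{c\,\gamma^2}{T^{3/5}\log^{13}T}\right)\ge\frac34 .$$

**Theorem 2.** *Under Assumptions 1 and 3, FROST with a suitable $h=\Theta(T^{-1/10})$ is a frozen-weight algorithm with at most $T$ rounds and $K=4$. For all sufficiently large $T$, it satisfies*
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le C\,T^{-3/5}.$$
*The constant $C$ and the threshold on $T$ depend only on $W,U,R,\gamma$.*

The two bounds match up to logarithms. If the weight could be recomputed at a second point, PAGE (Li et al., 2021) would achieve $O(T^{-2/3})$ on the same instances, by Assumption 2. The loss is therefore caused by freezing the weight. Table 1 collects the rates.

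| Method | Weight | Samples | Stored vectors |
|---|---|---|---|
| Stochastic gradient (Ghadimi and Lan, 2013) | frozen | $O(\epsilon^{-2})$ | $O(1)$ |
| Light FROST (Theorem 3) | frozen | $O(\epsilon^{-7/4})$ | $O(1)$ |
| FROST (Theorem 2) | frozen | $O(\epsilon^{-5/3})$ | $O(\epsilon^{-1/3})$ |
| Any algorithm (Theorem 1) | frozen | $\tilde\Omega(\epsilon^{-5/3})$ | unlimited |
| PAGE (Li et al., 2021) | recomputed | $O(\epsilon^{-3/2})$ | $O(1)$ |

*Table 1: Dimension-free sample complexity with independent samples, under Assumptions 1–3.*

**Remark 1.** Theorem 1 of Lyu et al. (2020) states an $O(T^{-2/3})$ bound whose constant stays bounded on our instances. For their update as printed, with $\hat\gamma=0$ and the sampling of Definition 1, that bound cannot hold. Their Lemma 2 is taken from the analysis of STORM, which requires the second evaluation to have mean $\nabla J(\theta_{t-1})$. With a frozen weight, it generally does not.

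### 3.3 Light FROST Algorithm Design

Omitting the subspaces and the term $\bar Y$ gives a memory-efficient variant. *Light FROST* uses $\eta=h^2$, $\alpha=h$, $B=h^{-3}$ and $N=\eta^{-2}$. It stores $O(1)$ vectors and has $K=2$.

**Theorem 3.** *Under Assumptions 1 and 3, for all sufficiently large $T$, Light FROST with a suitable $h=\Theta(T^{-1/7})$ uses at most $T$ rounds and satisfies $\mathbb E\|\nabla J(\hat\theta)\|^2\le CT^{-4/7}$. The constants depend only on $W,U,R,\gamma$.*

## 4 The Hard Instance

The instance has a size parameter $n$. Up to logarithms, its gradient stays above $n^{-3}$ until the algorithm has found $n^4$ secret keys in order. Each key has $n^2$ bits, and a round reveals only $O(n^{-4})$ bits about it. This takes $n^{10}$ rounds, which gives the rate $T^{-3/5}$.

### 4.1 A Two-Step MDP

An episode starts in a random *first state* $\Xi$. After action $a_1\in\{\pm1\}$, it moves to the *second state* $(\Xi,a_1)$ with reward $0$ and discount $\gamma$. Action $a_2\in\{\pm1\}$ then earns the reward $a_1a_2$, and a new episode starts with discount $0$. The behavior policy is uniform. (An idle state between episodes would make the chain aperiodic and only rescale $J$.)

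At step $i\in\{1,2\}$, the target policy plays $a$ with probability $(1+a\,p_i(\theta;\Xi))/2$. The two states have values $\gamma p_1p_2$ and $a_1p_2$, so
$$J=\frac\gamma2\,\mathbb E[p_1p_2].$$
The traces and TD errors are
$$\begin{aligned}
\text{first state:}&\quad M=1,&&\delta=\gamma(a_1-p_1)p_2,\\
\text{second state:}&\quad M=1+\gamma(1+a_1p_1),&&\delta=a_1(a_2-p_2).
\end{aligned}\tag{2}$$
A round thus shows one factor of $p_1p_2$ at all evaluation points, and the other at the weight point only.

### 4.2 The Policy Class

Let $d=n^2$ and $m=n^3$. Let $k$ be the least odd integer above $C_0\log n$, for a large constant $C_0$. The parameter $\theta$ consists of

- a *workspace* $\theta_*\in\mathbb R^d$, for which we write $\vartheta=n\theta_*$;
- a *slow register* $\theta_j\in\mathbb R^k$ for each $j\le m$;
- a *fast register* $\theta_{jv}\in\mathbb R^k$ for each *link* $(j,v)$, where $j\le m$ and $v\le n$.

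The *secrets* are keys $b_{jv}\in\{\pm1/n\}^d$ and phases $\phi_j,\phi_{jv}\in[0,2\pi)^k$, all independent and uniform. The keys are unit vectors. We call them *good* if the keys of distinct links have inner product below $0.4$, and each matrix $[b_{j1},\dots,b_{jn}]$ has operator norm at most $2$.

**Readings.** Let $\upsilon_1,\dots,\upsilon_k$ be independent, with a fixed smooth density supported on $[-0.01,0.01]$. Define the smoothed median
$$\Gamma(t)=\mathbb E\,\operatorname{median}(\cos t_1+\upsilon_1,\dots,\cos t_k+\upsilon_k).$$
The *readings* of the registers are $y_j=\Gamma(\theta_j-\phi_j)$ and $y_{jv}=\Gamma(n\theta_{jv}-\phi_{jv})$.

**Gates.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-0.2,0.2]$ and $0$ outside $(-0.3,0.3)$. With sines and cosines acting coordinatewise, put
$$\lambda_j=\chi(y_j)\prod_{j'<j}\big(1-\chi(y_{j'})\big),\qquad \lambda_{jv}=\chi(y_{jv})\prod_{v'<v}\big(1-\chi(y_{jv'})\big),$$
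$$\omega_{jv}=\chi\big(\|\tfrac12\sin2\vartheta-b_{jv}\|^2\big).$$
The gates $\lambda$ select the first register with a small reading. The function $\omega_{jv}$ tests whether the workspace matches a key.

**Deterministic part.** Fix a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,0.1]$ and has slope $1$ on $[0.2,\infty)$. Let $\Phi(y)=\Psi(y)-\Psi(-y)$. For constants $c_1,C_1$ chosen in Lemma 4, put
$$\begin{aligned}
F_0={}&n^{-4}\Big[\sum_{i\le d}\cos\vartheta_i+\sum_{j,v}\big(C_1\Phi(y_{jv})+c_1\omega_{jv}y_{jv}\big)\Big]\\
&+n^{-3}\sum_j\Big[C_1\Phi(y_j)+\Psi(y_{jn})(2+y_j)-\Psi(-y_{jn})(2-y_j)\Big].
\end{aligned}$$

**Random part.** For good keys, let $\Xi=(z,\sigma,\zeta_1,\zeta_2)$ be jointly Gaussian as follows. Each of $z_j\in\mathbb R^d$, $\sigma_j\in\mathbb R^n$, $\zeta_1\in\mathbb R$ and $\zeta_2\in\mathbb R$ is standard. The only correlations are
$$\mathbb E[\sigma_{jv}z_j]=b_{jv}/4 .$$
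The operator-norm condition makes this a valid covariance. A bar denotes clipping each coordinate to $[-k,k]$. Define
$$u_1=n^{-2}\sum_j\lambda_j\langle\bar z_j,\sin\vartheta\rangle,\qquad u_2=4n^{-2}\sum_{j,v}\lambda_j\lambda_{jv}\bar\sigma_{jv},$$
$$p_1=\kappa(F_0+u_1+\bar\zeta_1),\qquad p_2=\kappa(1+u_2+\bar\zeta_2),$$
where $\kappa$ is a small constant times $k^{-3}$. Then $J=\frac\gamma2\kappa^2F$, with
$$F=F_0+n^{-4}\langle\mathbf b,\sin\vartheta\rangle,\qquad \mathbf b=\sum_{j,v}\lambda_j^2\lambda_{jv}\tilde b_{jv},\qquad\tilde b_{jv}=4\,\mathbb E[\bar\sigma_{jv}\bar z_j].$$
The direction toward the current key appears only in the correlation between the two factors.

## 5 Related Work

Three lines of work are close to ours. The first concerns lower bounds for policy optimization. Paczolay et al. (2026) obtain $\Theta(\epsilon^{-2})$ for one-policy feedback and $\Theta(\epsilon^{-3/2})$ for coupled two-policy feedback. Their model hides states and actions and lets the reward depend on the parameter. Our model also hides the state, but its rewards and transitions do not depend on the parameter, and it leads to an intermediate exponent. Cesani et al. (2026) prove a lower bound for a different criterion, the optimality gap under gradient domination.

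The second line builds hard functions for nonconvex optimization. The chain structure and the sign-symmetric coupling in the second line of $F_0$ follow Carmon et al. (2020). Hiding only the current link, and allowing $K$ simultaneous evaluations, follow Arjevani et al. (2023). Chen et al. (2026) use product gates, hidden sign vectors and stagewise entropy bounds; see also Peng et al. (2026) for finite sums. Our construction adds the hiding of keys in the correlation between two decisions. It also uses median registers to keep the objective bounded on all of $\mathbb R^D$, as bounded rewards require.

The third line transports gradient estimates along the iterates. Shen et al. (2019) and Arjevani et al. (2020) use Hessian-vector products. Extrapolation gives $O(\epsilon^{-7/4})$ under a Lipschitz Hessian (Cutkosky and Mehta, 2020; Fatkhullin et al., 2023), and Light FROST is in this spirit. Repeated extrapolation reaches the exponent $5/3$ under a Lipschitz third derivative (He, 2024). Our assumptions imply neither condition. The estimator $Y$ combines the sphere estimator of Flaxman et al. (2005) with Maurey's sampling argument (Pisier, 1981).

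## 6 Conclusion

For the excursion objective in the model of Definition 1, the optimal dimension-free sample complexity is $\tilde\Theta(\epsilon^{-5/3})$. A faster method needs more access, such as a weight at a second policy. The lower bound does not cover algorithms that link consecutive transitions, re-evaluate stored ones, or inspect the policy class. Nor does it cover the additional vector trace that VOMPS uses when $\hat\gamma>0$. Whether $O(1)$ stored vectors suffice for the optimal rate remains open.

# Appendix

## A Proof of Theorem 1

In this section, $c$ and $C$ denote absolute constants and $n$ is large. We write $\|H\|_{C^2}=\sup\max\{|H|,\|\nabla H\|,\|\nabla^2H\|\}$, and $\odot$ denotes the coordinatewise product.

A point *hits* link $(j,v)$ if $\|\frac12\sin2\vartheta-b_{jv}\|^2\le0.3$. Two keys hit by the same point have inner product at least $0.4$. For good keys, the functions $\omega_{jv}$ therefore have disjoint supports. By Hoeffding's inequality, the same observation gives
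$$\mathbb P(\text{a fixed point hits a uniform key})\le e^{-0.08d}.\tag{3}$$

**Lemma 1.**
*(i) The function $\Gamma$ is smooth, with $|\Gamma|\le1.01$, $\|\nabla\Gamma\|\le1$ and $\|\nabla^2\Gamma\|\le Ck$.*
*(ii) If $|\Gamma(t)|\le0.3$, then $\|\nabla\Gamma(t)\|\ge1/(2\sqrt k)$.*
*(iii) For uniform $t\in[0,2\pi)^k$, we have $\mathbb P(|\Gamma(t)|\ge0.1)\le2e^{-ck}$.*

*Proof.* We have $\partial_i\Gamma=-q_i\sin t_i$, where $q_i$ is the probability that index $i$ attains the median. These probabilities sum to $1$. Each is an indicator convolved with a smooth product density and evaluated at $\cos t$, so its partial derivatives are bounded by $C$. The entries of $\nabla^2\Gamma$ are thus bounded, and (i) follows.

The noise moves the median by at most $0.01$. If $|\Gamma|\le0.3$ and $q_i>0$, then $|\cos t_i|\le0.33$. Since $\sum_iq_i^2\ge1/k$, this proves (ii).

If $|\Gamma|\ge0.1$, then more than half of the $\cos t_i$ are at least $0.09$, or more than half are at most $-0.09$. Hoeffding's inequality gives (iii). ∎

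**Lemma 2.** *For coefficients $|a_i|\le1$, the function $H(y)=\sum_ia_i\chi(y_i)\prod_{l<i}(1-\chi(y_l))$ has $\|H\|_{C^2}\le C$, whatever the number of terms.*

*Proof.* Put $\chi_i=\chi(y_i)$ and $S_i=\sum_{l\le i}\chi_l$. Consider independent trials with success probabilities $\chi_i$. Then $H$ is the expected coefficient of the first success, counted as zero if there is none. Hence $|H|\le1$.

Trial $i$ matters only if all earlier trials fail. For $l<i$, this gives
$$\Big|\frac{\partial H}{\partial\chi_i}\Big|\le Ce^{-S_i},\qquad\Big|\frac{\partial^2H}{\partial\chi_l\partial\chi_i}\Big|\le Ce^{-S_i}\le Ce^{-(S_l+S_i)/2}.$$
Since $\chi\ge0$ and $\chi''$ is bounded, $(\chi')^2\le C\chi$. Also $\sum_i\chi_ie^{-S_i}\le\int_0^\infty e^{-s}ds=1$. These facts bound $\|\nabla H\|$ and the Frobenius norm of the off-diagonal part of $\nabla^2H$. The diagonal entries $\chi''(y_i)\,\partial H/\partial\chi_i$ are bounded as well. ∎

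**Lemma 3.** *The keys are good with probability $1-o(1)$. For good keys, $\|\tilde b_{jv}-b_{jv}\|\le0.1$, and Assumptions 1–3 hold with all constants equal to $3$.*

*Proof.* The inner-product condition fails with probability at most $n^8e^{-0.08d}$. Given $b_{jv}$, the row sum $\sum_{v'}|\langle b_{jv},b_{jv'}\rangle|$ has mean at most $2$. It depends on at most $nd$ signs, each of which changes it by at most $2/d$. By McDiarmid's inequality, it exceeds $3$ with probability at most $e^{-n/2}$. A union bound and Gershgorin's theorem give the operator-norm condition.

Clipping changes a standard Gaussian by at most $Ce^{-k^2/4}$ in $L^2$. Hence $\|\tilde b_{jv}-b_{jv}\|\le Cne^{-k^2/4}\le0.1$.

We next bound the $C^2$ norms as functions of $\theta$. Registers occupy disjoint coordinates, so Lemmas 1 and 2 give two estimates.

- If $|a_v|\le1$, then $\|\sum_va_v\lambda_{jv}\|_{C^2}\le Ckn^2$.
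- If functions $H_j$ do not involve the slow registers and $\|H_j\|_{C^2}\le1$, then $\|\sum_j\lambda_jH_j\|_{C^2}\le Ck$.

In the second estimate, derivatives in the other coordinates are bounded using $\sum_j\lambda_j\le1$. Mixed derivatives are bounded by Lemma 2, with directional derivatives of the $H_j$ as coefficients.

Since $\|n^{-2}\langle\bar z_j,\sin\vartheta\rangle\|_{C^2}\le k$, we obtain $\|u_1\|_{C^2}\le Ck^2$ and $\|u_2\|_{C^2}\le Ck^3$.

The summands of $F_0$ fall into three families, each acting on disjoint coordinates: the cosines, the terms $\Phi(y_{jv})$, and the brackets indexed by $j$. The first two have at most $n^4$ terms, with value, gradient and Hessian of order at most $n^{-4}$, $n^{-3}$ and $kn^{-2}$. The third has $n^3$ terms, with orders $n^{-3}$, $n^{-2}$ and $k/n$. The remaining terms contain the $\omega_{jv}$, which have disjoint supports and bounded first and second derivatives in $\vartheta$. Thus $\|F_0\|_{C^2}\le Ck$.

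Choose $\kappa=ck^{-3}$ so that $\|p_1\|_{C^2},\|p_2\|_{C^2}\le1/2$. Then the score is at most $1$, its derivative is at most $2$, $\rho\le3/2$ and $M\le5/2$. At step $i$ we have $Z=M\delta\,a_i\nabla p_i$. By Eq. (2), $|\delta|\le3/2$, $\|\nabla M\|\le1/2$, $\|Z\|\le2$, and the product rule gives $\|\nabla Z\|\le3$. ∎

**Lemma 4.** *For suitable $c_1,C_1$ and good keys, every $\theta$ with $|y_m|<0.1$ satisfies $\|\nabla F(\theta)\|\ge c_1n^{-3}/(2\sqrt k)$.*

*Proof.* Suppose the bound fails. Regard $F$ as a function of $\vartheta$ and the readings. By Lemma 1(ii),
$$\Big|\frac{\partial F}{\partial y_{jv}}\Big|<c_1n^{-4}\ \text{ if }|y_{jv}|\le0.3,\qquad\Big|\frac{\partial F}{\partial y_j}\Big|<c_1n^{-3}\ \text{ if }|y_j|\le0.3.\tag{4}$$
The workspace gradient is
$$n^3\nabla_{\theta_*}F=-\sin\vartheta+\mathbf b\odot\cos\vartheta+c_1\sum_{j,v}y_{jv}\nabla_\vartheta\omega_{jv}.$$
At most one term of the sum is nonzero. For a small enough $c_1\le0.1$, it follows that
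$$\|\sin\vartheta-\mathbf b\odot\cos\vartheta\|\le0.1.\tag{5}$$
Since $\|\mathbf b\|\le1.1$, we get $\|\sin\vartheta\|\le1.2$.

By Lemma 2, the partial derivative of $\langle\mathbf b,\sin\vartheta\rangle$ in any reading is now bounded by an absolute constant $C'$. For a slow reading, absorb the factor $2\lambda_j$ into the coefficient. Take $C_1=C'+1$. Every term of $F_0$ is nondecreasing in every reading, and $\Phi'=1$ on $0.2\le|y|\le0.3$. A reading in this range would therefore violate Eq. (4). So all gates $\lambda$ equal $0$ or $1$ and are locally constant.

Let $j$ be the first index with $|y_j|<0.2$; it exists because $|y_m|<0.1$. If $|y_{jn}|>0.3$, then $\partial F/\partial y_j\ge n^{-3}\Psi(0.3)\ge0.1n^{-3}$, which contradicts Eq. (4).

Otherwise, let $v$ be the first index with $|y_{jv}|<0.2$. Then $\mathbf b=\tilde b_{jv}$. Multiplying the vector in Eq. (5) coordinatewise by $\cos\vartheta$ gives
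$$\|\tfrac12\sin2\vartheta-b_{jv}\|\le0.2+\|b_{jv}\odot\sin^2\vartheta\|\le0.2+1.2/n\le0.4.$$
Hence $\omega_{jv}=1$ and $\partial F/\partial y_{jv}\ge c_1n^{-4}$, which again contradicts Eq. (4). ∎

**An ideal experiment.** Number the links $i=1,\dots,n^4$ lexicographically. The experiment has one *stage* for each link. In stage $i=(j,v)$, the *open* secrets are the keys and phases of earlier links, and the slow phases $\phi_{j'}$ with $j'<j$. A register whose phase is not open is *closed*. A point is *tame* if every closed reading is below $0.1$ in absolute value and the point hits no link after $i$.

Let a superscript $\circ$ mean that closed readings are replaced by $0$ and that no clipping is applied. The functions $F_0^\circ$ and $\lambda^\circ$ involve only open secrets. Moreover, $\lambda_{j'}^\circ\lambda_{j'v'}^\circ=0$ for links $(j',v')$ after $i$. In a neighborhood of a tame point,
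$$\lambda=\lambda^\circ,\qquad F_0=F_0^\circ+c_1n^{-4}\omega_iy_i,\tag{6}$$
where $\omega_i=\omega_{jv}$ and $y_i=y_{jv}$.

The ideal experiment answers every round using the right-hand sides of Eq. (6), without clipping. It moves to stage $i+1$ after a round in which an evaluation point hits link $i$. We extend the algorithm arbitrarily to answers that no real instance produces, and to rounds after $T$.

By Eq. (2), an ideal answer depends on $\Xi$ only through a pair $(O_1,O_2)$:
$$\begin{aligned}
\text{first state:}&\quad O_1=(z,\zeta_1),&&O_2=u_2^\circ(x)+\zeta_2,\\
\text{second state:}&\quad O_1=\big((\sigma_{j'v'})_{(j',v')\le i},\zeta_2\big),&&O_2=u_1^\circ(x)+\zeta_1.
\end{aligned}$$
The pair is centered Gaussian and $O_1$ is standard. The variance of $O_2$ is at least $1$ and is determined by $x$ and the open secrets. The nonzero parts of $\mathbf c=\mathbb E[O_1O_2]$ are, in the two cases,
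$$n^{-2}\lambda_{j'}^\circ\sum_{v'}\lambda_{j'v'}^\circ b_{j'v'}\qquad\text{and}\qquad\tfrac14n^{-2}\lambda_{j'}^\circ\langle b_{j'v'},\sin\vartheta\rangle,\tag{7}$$
evaluated at $x$. They involve no key after link $i$.

Since $|\langle b_{j'v'},\sin\vartheta\rangle|\le n$, we have $\|\mathbf c\|^2\le1/(16n)$ for all keys. This Gaussian law therefore defines the ideal experiment even when the keys are not good.

**Lemma 5.** *Let $T_1=\lfloor c_2n^6\rfloor$ for a small absolute constant $c_2$, and let $K\le n^{10}$. Given the past at the start of a stage, the stage ends within $T_1$ rounds with probability at most $1/10$.*

*Proof.* Condition on the past, the open secrets and the algorithm's random seed. The current key $b$ is still uniform. Run $T_1$ rounds of this stage with the term $\omega_iy_i$ omitted. This run makes the same queries as the ideal experiment up to and including the first hit. Let $\mathcal O$ record its state types, actions and pairs $(O_1,O_2)$. All its queries are functions of $\mathcal O$.

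By Eq. (7), flipping one coordinate of $b$ changes $\mathbf c$ to some $\mathbf c'$ with $\|\mathbf c-\mathbf c'\|\le2n^{-3}$. Given $O_1$, the variable $O_2$ is Gaussian with mean $\langle\mathbf c,O_1\rangle$ and variance $\operatorname{Var}O_2-\|\mathbf c\|^2\ge3/4$. The flip changes this variance by at most $\|\mathbf c-\mathbf c'\|$. So the relative entropy of one round is at most $Cn^{-6}$, and that of the whole run is at most $CT_1n^{-6}$.

The coordinates $b^{(l)}$ of $b$ are independent. The chain rule and convexity of relative entropy give
$$I(b;\mathcal O)\le\sum_{l\le d}I\big(b^{(l)};\mathcal O\mid b^{(-l)}\big)\le CdT_1n^{-6}\le Cc_2d.$$
If $b$ were independent of $\mathcal O$, Eq. (3) would bound the probability of a hit by $T_1Ke^{-0.08d}$. Data processing for the indicator of a hit yields
$$\mathbb P(\text{hit})\le\frac{Cc_2d+\log2}{0.08d-\log(T_1K)}\le\frac1{10}.\qquad∎$$

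*Proof of Theorem 1.* Take the least $n$ with $n^4T_1/2\ge T$. Then $n=\Theta(T^{1/10})$ and $D=d+k(n^3+n^4)=O(T^{2/5}\log T)$.

If all $n^4$ stages end within $T$ rounds, at least half of them last at most $T_1$ rounds. By Lemma 5 and Markov's inequality, this has probability at most $1/5$.

Given the ideal history, closed phases and keys after the current link remain uniform. By Lemma 1(iii) and Eq. (3), the probability that some evaluation point, or the output, is not tame in its stage is at most
$$(TK+1)\cdot2n^4\big(2e^{-ck}+e^{-0.08d}\big).$$
This is $o(1)$ when $C_0$ is large.

For good keys, drive the real and ideal experiments by the same samples. Some Gaussian coordinate is clipped with probability at most $CTn^5e^{-k^2/2}=o(1)$. By Eq. (6), the experiments agree as long as all points are tame and nothing is clipped.

Thus, with probability at least $4/5-o(1)\ge3/4$, the keys are good and the real output is tame in a stage that has not ended. The last slow register is closed in every stage, so $|y_m(\hat\theta)|<0.1$. Lemma 4 then gives
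$$\|\nabla J(\hat\theta)\|^2=\frac{\gamma^2\kappa^4}{4}\|\nabla F(\hat\theta)\|^2\ge c\,\gamma^2k^{-13}n^{-6}.$$
By averaging, some fixed choice of secrets with good keys attains probability at least $3/4$. Lemma 3 verifies the assumptions for that instance. ∎

## B Proofs of Theorems 2 and 3

In this section, constants depend only on $W,U,R,\gamma$. Fix a base point $\theta$, and write $\xi=(s_0,a_0)$ and $\rho=\rho_0(\theta)$. Let $\mathcal F$ be the space of bounded functions $f(s,a)$ with $\mathbb E_{a\sim\pi_\theta(\cdot|s)}f(s,a)=0$ for every $s$, under the supremum norm. It contains $f_x$ and its directional derivatives in $x$. By Assumption 1, $\nabla f_x$ and $\nabla^2f_x$ are uniformly bounded for $\|x-\theta\|\le2$.

The next lemma says that the mean weight is very smooth as a function of the policy, although it need not be so as a function of the parameter.

**Lemma 6.** *There are a constant $c_0\in(0,1]$, a ball about $0$ in $\mathcal F$ containing $f_x$ whenever $\|x-\theta\|\le2c_0$, and a map $\mathcal Q$ from this ball to $L^\infty$, with the following properties.*

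*(i) $\mathcal Q$ and its first three derivatives are bounded by $C$.*

*(ii) $\mathbb E[w(x)\mid\xi]=\mathcal Q(f_x)$ and $\nabla J(x)=\mathbb E[\mathcal Q(f_x)\nabla f_x]$.*

*(iii) $\mathbb E\big[D\mathcal Q(f)[g]\,g'\big]=\mathbb E\big[D\mathcal Q(f)[g']\,g\big]$ for all $g,g'\in\mathcal F$.*

*Proof.* For bounded $g$, let $r_g(s)=\mathbb E[\rho g\,r_0\mid s_0=s]$ and define
$$(P_gV)(s)=\mathbb E[\rho g\,\gamma_1V(s_1)\mid s_0=s],\qquad(P_g^*m)(s)=\mathbb E[m(s_0)\rho g\,\gamma_1\mid s_1=s].$$
These operators act on $L^\infty(d_\mu)$ and are adjoint with respect to $d_\mu$. We have $\|P_g\|\le\gamma\|g\|$.

By the Markov property, $m_0:=\mathbb E[M_0(\theta)\mid s_0]=\sum_l(P_1^*)^l1$. This function lies in $[1,R]$, so $P_1^*m_0=m_0-1\le(1-1/R)m_0$. Positivity gives $\|(P_1^*)^l\|\le R(1-1/R)^l$ and $\|P_g^*\|\le R\|g\|$. By Neumann series, the maps
$$V_f=(I-P_{1+f})^{-1}r_{1+f},\qquad m_f=(I-P_{1+f}^*)^{-1}1$$
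and their first three derivatives are bounded on a ball of constant radius. Put
$$\mathcal Q(f)=\rho\,m_f(s_0)\;\mathbb E\big[r_0+\gamma_1V_f(s_1)-V_f(s_0)\mid\xi\big].$$
This satisfies (i). Since $\|f_x\|\le e^{W\|x-\theta\|}-1$, a small $c_0$ keeps $f_x$ in the ball.

For $f=f_x$, we have $V_f=V_x$ and $m_f=\mathbb E[M_0(x)\mid s_0]$. The Markov property gives the first identity in (ii). The derivative of $f\mapsto\mathbb E\,V_f(s_0)$ in a direction $g\in\mathcal F$ is
$$\mathbb E\big[m_f\,(r_g+P_gV_f)\big]=\mathbb E[\mathcal Q(f)g],$$
where we used $\mathbb E[\rho g\mid s_0]=0$. The chain rule gives the second identity in (ii). Symmetry of the second derivative gives (iii). ∎

Write $\mathcal B=D\mathcal Q(0)$ and $Hv=\mathbb E\big[\mathcal B[\psi^\top v]\,\psi\big]$. For $\eta\le c_0$, we have $\mathcal Q(f_{\theta+\eta v})=\mathcal Q(0)+\eta\mathcal B[\psi^\top v]+O(\eta^2)$. Lemma 6(ii) therefore gives
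$$\nabla J(\theta+\eta v)-\nabla J(\theta)=\mathbb E S+\eta Hv+O(\eta^2).\tag{8}$$
Assumption 3 gives $\mathbb E\,w(x)^2\le C$, so $\mathbb E\|Z\|^2\le C$ and $\mathbb E\|S\|^2\le C\eta^2$. In particular, $\nabla J$ is $C$-Lipschitz.

Taylor's theorem shows that $\|e\|\le C$, and $e\in\mathcal F$. Recall that $q(x)=\mathbb E[w(x)e]=\mathbb E[\mathcal Q(f_x)e]$. By Lemma 6(iii),
$$\nabla q(x)=\mathbb E\,\varphi_x,\qquad\text{where }\varphi_x=D\mathcal Q(f_x)[e]\;\nabla f_x.\tag{9}$$
Thus $\varphi_x$ is a scalar multiple of the observable vector $\nabla f_x$. It satisfies $\|\varphi_x\|\le C$ and $\|\varphi_x-\varphi_\theta\|\le C\|x-\theta\|$.

**Lemma 7.** *We have $\mathbb EX=Hv+h\nabla q(\theta)+O(h^2)$ and $\mathbb E\|X\|^2\le Ch^{-2}$.*

*Proof.* Let $f_\pm=f_{\theta\pm hv}$. Then $\|f_\pm\|\le Ch$ and $\|f_++f_-\|\le Ch^2$. By Lemma 6(i),
$$\begin{aligned}
\mathcal Q(f_+)-\mathcal Q(f_-)&=\mathcal B[f_+-f_-]+\tfrac12D^2\mathcal Q(0)[f_++f_-,f_+-f_-]+O(h^3)\\
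&=2h\,\mathcal B[\psi^\top v+he]+O(h^3).
\end{aligned}$$
Multiply by $\psi/(2h)$, take expectations, and apply Eq. (9) at $x=\theta$. The second-moment bound follows from $\mathbb E\,w(x)^2\le C$. ∎

**Lemma 8.** *Let $\mathcal E$ denote the random subspaces. Then*
$$\mathbb E\big\|\mathbb E[Y\mid\mathcal E]-\nabla q(\theta)\big\|^2\le Ch^2,\qquad\mathbb E\big[\|Y\|^2\mid\mathcal E\big]\le Ch^{-4}.$$

*Proof.* The divergence theorem in $E_l$ gives
$$\frac{\dim E_l}{\varrho_l}\,\mathbb E_u\big[q(\theta+\varrho_lu)\,u\big]=\Pi_l\,\mathbb E_{x\sim\mathbb B_l}\nabla q(x).$$
Let $\Delta_l=\Pi_l\,\mathbb E_{x\sim\mathbb B_l,\,\xi}[\varphi_\theta-\varphi_x]$. Since the subspaces are nested,
$$\nabla q(\theta)-\mathbb E[Y\mid\mathcal E]=(I-\Pi_0)\nabla q(\theta)+\sum_{l=0}^{\ell}(I-\Pi_{l+1})\Delta_l,$$
and the terms on the right are mutually orthogonal.

The average of $\varphi_\theta$ over the $k_0$ samples defining $E_0$ lies in $E_0$ and has mean $\nabla q(\theta)$. Hence
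$$\mathbb E\|(I-\Pi_0)\nabla q(\theta)\|^2\le C/k_0\le Ch^2.$$
For $l<\ell$, condition on $E_l$. The average of $\Pi_l(\varphi_\theta-\varphi_x)$ over the $k_{l+1}$ draws defining $E_{l+1}$ lies in $E_{l+1}$ and has mean $\Delta_l$. Hence
$$\mathbb E\|(I-\Pi_{l+1})\Delta_l\|^2\le C\varrho_l^2/k_{l+1}\le Ch^22^{-l}.$$
Finally, $\|\Delta_\ell\|\le C\varrho_\ell\le Ch$. Summing proves the first claim.

Since $8^\ell\le8h^{-3/2}$, we have $\dim E_l\le2k_l\le18h^{-2}8^{-l}$. Therefore
$$\mathbb E\big[\|Y\|^2\mid\mathcal E\big]\le C\sum_l\frac{(\dim E_l)^2}{\beta_l\varrho_l^2}\le Ch^{-4}\sum_l64^{-l}\,2^l\,16^l\le Ch^{-4}.\qquad∎$$

*Proof of Theorem 2.* Let $\varepsilon_t=g_t-\nabla J(\theta_t)$. Condition on the past and on the subspaces of step $t$. The update can be written as
$$\varepsilon_{t+1}=(1-\alpha)\varepsilon_t+A_t+A_t',$$
where $A_t$ is determined by the conditioning and $A_t'$ has conditional mean zero. Eq. (8) and Lemmas 7 and 8 give
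$$\mathbb E\|A_t\|^2\le C(\eta^2h^4+\eta^4)\le C\alpha^2\eta^2,\qquad\mathbb E\|A_t'\|^2\le C\,\frac{\alpha^2+\eta^2h^{-2}}{B}\le C\alpha\eta^2.\tag{10}$$
By convexity, $\|(1-\alpha)\varepsilon_t+A_t\|^2\le(1-\alpha)\|\varepsilon_t\|^2+\|A_t\|^2/\alpha$. Hence
$$\mathbb E\|\varepsilon_{t+1}\|^2\le(1-\alpha)\mathbb E\|\varepsilon_t\|^2+C\alpha\eta^2.$$
The initial batch gives $\mathbb E\|\varepsilon_0\|^2\le C\eta^2$, so $\mathbb E\|\varepsilon_t\|^2\le C\eta^2$ for every $t$.

Smoothness of $J$ gives
$$J(\theta_{t+1})\ge J(\theta_t)+\eta\|g_t\|-\eta\|\varepsilon_t\|-C\eta^2.$$
Sum over $N=\eta^{-2}$ steps and use $|J|\le1/(1-\gamma)$. The average $\bar g=\frac1N\sum_t\|g_t\|$ then satisfies $\bar g\le C\eta+\frac1N\sum_t\|\varepsilon_t\|$, so $\mathbb E\bar g^2\le C\eta^2$.

Let $\tau,\tau'$ be the two output indices. Since $\min(\|g_\tau\|,\|g_{\tau'}\|)^2\le\|g_\tau\|\|g_{\tau'}\|$,
$$\mathbb E\|\nabla J(\hat\theta)\|^2\le2\,\mathbb E\bar g^2+\frac4N\sum_t\mathbb E\|\varepsilon_t\|^2\le C\eta^2=Ch^6.$$
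The number of rounds is $N(1+4B+\sum_lk_l)\le Ch^{-10}$. A round uses at most four evaluation points, namely $\theta$, $\theta\pm hv$ and the weight point in the case of $Y$. Taking $h=\Theta(T^{-1/10})$ completes the proof. ∎

*Proof of Theorem 3.* Without $\bar Y$, Lemma 7 gives $\mathbb E\|A_t\|^2\le C(\eta^2h^2+\eta^4)$. With $\eta=h^2$, $\alpha=h$ and $B=h^{-3}$, the bounds $C\alpha^2\eta^2$ and $C\alpha\eta^2$ in Eq. (10) still hold. The same argument then gives $\mathbb E\|\nabla J(\hat\theta)\|^2\le C\eta^2=Ch^4$ after $O(h^{-7})$ rounds. ∎
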